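# Existence Theorems for Functions with the Bregman–Opial Property in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a Banach space carries a convex Gâteaux differentiable function whose Bregman distance satisfies the Opial-like inequality of Pang, Naraghirad and Wen. Separable spaces always do. We prove that a weakly compactly generated space carries such a function, bounded on bounded sets, if and only if it admits an injective super weakly compact operator. In reflexive spaces the boundedness is automatic. On a weakly compact convex subset of a weakly compactly generated space, the inequality can be achieved with a bounded gradient if and only if the set is a uniform Eberlein compact. A space $C(K)$ carries such a function if and only if $K$ supports a strictly positive measure. We also construct a reflexive space which has the classical Opial property but carries no such function. An application to zeros of maximal monotone operators with bounded domain is given.

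## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$ and closed unit ball $B_E$, and $\rightharpoonup$ denotes weak convergence. The space $E$ has the *Opial property* [2] if $\limsup\|x_n-x\|<\limsup\|x_n-y\|$ whenever $x_n\rightharpoonup x\ne y$. This property is the usual means of showing that a Mann sequence has only one weak cluster point. Van Dulst [3] proved that every separable space can be renormed to have it.

Let $g:E\to\mathbb R$ be convex and Gâteaux differentiable, and hence continuous. Its *Bregman distance* is
$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle. \tag{1}$$
As in [1], $g$ is called *locally bounded* if it is bounded on bounded sets, and *strongly coercive* if $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is a *Bregman function* if it is strictly convex and all the sets $\{y:D_g(x,y)\le r\}$ are bounded.

Pang, Naraghirad and Wen [1, Lemma 3] showed that
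$$\limsup_{n\to\infty}D_g(x,x_n)<\limsup_{n\to\infty}D_g(y,x_n)\qquad\text{whenever }x_n\rightharpoonup x\ne y, \tag{2}$$
provided that $g$ is strictly convex and $\nabla g$ is weakly sequentially continuous. They used (2) to study asymptotic centers and Mann iterations in reflexive spaces. We call a convex Gâteaux differentiable $g:E\to\mathbb R$ a *Bregman–Opial function on* a convex set $C$ if (2) holds whenever $x_n,x,y\in C$. When $C=E$ we omit the set.

The appeal of (2) is that $g$ may be chosen to suit the space. If $E$ is separable, we can take $g(x)=\|Sx\|^2$ with an injective operator $S:E\to\ell_2$. The inequality with the arguments of $D_g$ reversed needs no weak continuity of $\nabla g$ (see [4]), and so it is available in every reflexive space. For (2) itself, earlier work gives sufficient conditions on a given $g$; see [1, 5]. The following question does not seem to have been asked.

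*Does every reflexive space carry a Bregman–Opial function? If not, which spaces, and which convex sets, do?*

The first answer is negative, even for spaces with the Opial property. Corollary 10 will show that the following space carries no Bregman–Opial function.

**Example 1.** Let $\Gamma$ be the set of all sequences $\sigma:\mathbb N\to\{2,3,\dots\}$, and put $\Gamma_{k,m}=\{\sigma:\sigma(k)=m\}$. For $z:\Gamma\to\mathbb R$ and $k\in\mathbb N$, let
$$\|z\|_k^2=\sum_{m\ge2}\Big(\sum_{\sigma\in\Gamma_{k,m}}|z(\sigma)|^m\Big)^{2/m}.$$
Let $X$ consist of the functions $x=\sum_{k\ge1}2^{-k}z_k$ with $\sum_k\|z_k\|_k^2<\infty$, and let $\|x\|^2$ be the infimum of this sum over all such representations. The space $X$ is a quotient of an $\ell_2$-sum of reflexive spaces. Hence it is reflexive and the infimum is attained. It embeds continuously in $c_0(\Gamma)$, finitely supported functions are dense in it, and multiplication by an indicator function does not increase the norm.

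In an optimal representation we have $\sum_{k>K}2^{-k}|z_k(\sigma)|\le2^{-K}\|x\|$. Therefore
$$\|x\|\le R,\quad |x(\sigma)|\ge a,\quad 2^{-K}R\le a/2\quad\Longrightarrow\quad |z_k(\sigma)|\ge a/2\ \text{ for some }k\le K. \tag{3}$$

We first show that *$X$ has the Opial property*. In the situation of (3), with $a>0$, put $m=\sigma(k)$. By concavity of $t^{2/m}$, deleting the $\sigma$th coordinate of $z_k$ lowers $\|z_k\|_k^2$ by at least $(2/m)R^{2-m}(a/2)^m$. So there is $\delta=\delta(\sigma,a,R)>0$ such that
$$\|x1_{\Gamma\setminus\{\sigma\}}\|\le\|x\|-\delta\qquad\text{if }\|x\|\le R\text{ and }|x(\sigma)|\ge a.$$
Now let $u_n\rightharpoonup0$ and $v\ne0$. Choose $\sigma$ with $a:=|v(\sigma)|/2>0$, and let $R=\sup_n\|v+u_n\|$. Take a finite set $F\ni\sigma$ with $\|v1_{\Gamma\setminus F}\|<\delta/2$. For large $n$,
$$\|u_n\|\le\|(v+u_n)1_{\Gamma\setminus F}\|+\|v1_{\Gamma\setminus F}\|+\|u_n1_F\|\le\|v+u_n\|-\delta/2+\|u_n1_F\|.$$
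Since $\|u_n1_F\|\to0$, the Opial property follows.

Next we show that *if $\Gamma=\bigcup_{k\ge1}\Delta_k$, then some $\Delta_k$ contains arbitrarily large finite sets $F$ with $\|1_F\|\le2^{k+1}$*. There is a $k$ for which $\Delta_k\cap\Gamma_{k,m}$ is infinite for infinitely many $m$. Otherwise we could choose $m_k\ge2$ such that this intersection is finite for all $m\ge m_k$. The uncountably many $\sigma$ with $\sigma(k)\in\{m_k,m_k+1\}$ for all $k$ would then lie in a countable union of finite sets. Finally, an $m$-element set $F\subset\Gamma_{k,m}$ satisfies $\|1_F\|\le2^km^{1/m}\le2^{k+1}$.

To answer the second question we recall three notions.

(i) A space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set. All separable spaces and all reflexive spaces are WCG.

(ii) An operator, by which we always mean a bounded linear one, is *super weakly compact* if its ultrapowers along free ultrafilters on $\mathbb N$ are weakly compact [6]. The identity has this property exactly when the space is superreflexive.

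(iii) A compact space is *uniform Eberlein* if it is homeomorphic to a weakly compact subset of a Hilbert space [7]. Subsets of Banach spaces are given the weak topology in this connection.

In this paper we prove that a WCG space carries a locally bounded Bregman–Opial function if and only if it admits an injective super weakly compact operator (Theorem 8). The main step is that a convex function with weakly sequentially continuous gradient on a WCG space splits exactly into separable pieces (Proposition 6). For a weakly compact convex set $C$ in a WCG space the answer is purely topological. There is a Bregman–Opial function on $C$ with gradient bounded on $C$ if and only if $C$ is uniform Eberlein (Theorem 9). Theorem 11 settles the spaces $C(K)$, and Section 4 applies Theorem 9 to monotone operators. We do not claim a characterization for arbitrary Banach spaces.

The classes of spaces that appear here were studied in connection with uniformly Gâteaux smooth norms by Fabian, Godefroy, Hájek and Zizler [8] and by Raja [9]. For reflexive $E$, our criterion says that $E^*$ is super WCG in Raja's sense. The equivalence (2)$\Leftrightarrow$(3) in Theorem 8 is essentially due to these authors, and the proof we include follows an idea of Benyamini and Starbird [7]. Example 1 is in the spirit of the examples in [7, 8, 10]. What is new is the link with inequality (2).

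## 2. Properties of Bregman–Opial Functions

We use the following known results.

**Lemma 2** (Amir and Lindenstrauss [11]; see [12, Chapter 13]). *Let $E$ be the closed span of an absolutely convex weakly compact set $H$.*

1. *$E$ has an equivalent Gâteaux smooth norm and admits an injective operator into some $c_0(\Gamma)$.*
2. *There is a linearly independent family $(e_\gamma)_{\gamma\in\Gamma}$ with dense span such that $e_{\gamma_n}\rightharpoonup0$ whenever the $\gamma_n$ are distinct.*
3. *If $E$ has uncountable density $\mu$, there are projections $P_\alpha$, $\alpha\le\mu$, with $\|P_\alpha\|\le1$, $P_\alpha P_\beta=P_{\min(\alpha,\beta)}$ and $P_\alpha H\subset H$, such that the spaces $(P_{\alpha+1}-P_\alpha)E$ have density less than $\mu$ and together span a dense subspace.*

**Lemma 3.**

1. (Argyros and Farmaki [13]) *A weakly compact set $K\subset c_0(\Gamma)$ is uniform Eberlein if and only if, for each $\varepsilon>0$, there is a countable partition of $\Gamma$ whose members $\Delta$ satisfy $\sup_{x\in K}\#\{\gamma\in\Delta:|x(\gamma)|>\varepsilon\}<\infty$.*
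2. (Fabian, Godefroy and Zizler [14]) *Suppose that a Banach space $Y$ has an equivalent uniformly Gâteaux smooth norm $|\cdot|$. This means that, for each $\eta\in Y$, we have $|\xi+s\eta|+|\xi-s\eta|-2=o(s)$ as $s\to0$, uniformly for $|\xi|=1$. Then $B_{Y^*}$ is uniform Eberlein in the weak\* topology.*

In the rest of this section $g:E\to\mathbb R$ is convex and Gâteaux differentiable. We say that $\nabla g$ is *weakly sequentially continuous on $C$* if $\nabla g(x_n)\to\nabla g(x)$ in the weak\* topology whenever $x_n\rightharpoonup x$ in $C$. Subtracting a continuous affine function from $g$ does not change $D_g$. So we may *normalize* $g$ by $g(0)=0$ and $\nabla g(0)=0$, and then $g\ge0$.

**Lemma 4.** *Let $C\subset E$ be convex.*

1. *If $g$ is strictly convex on $C$ and $\nabla g$ is weakly sequentially continuous on $C$, then $g$ is a Bregman–Opial function on $C$.*
2. *If $g$ is a Bregman–Opial function on $C$, then $g$ is strictly convex on $C$, and*
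$$\limsup_{n\to\infty}\langle y-x,\nabla g(x_n)-\nabla g(x)\rangle\le0\qquad\text{for }x_n,x,y\in C\text{ with }x_n\rightharpoonup x. \tag{4}$$
3. *If $g$ is a Bregman–Opial function, then $\nabla g$ is weakly sequentially continuous and is bounded on weakly compact sets. In particular, $g$ is locally bounded if $E$ is reflexive.*

*Proof.* We use the identity
$$D_g(y,x_n)=D_g(x,x_n)+D_g(y,x)-\langle y-x,\nabla g(x_n)-\nabla g(x)\rangle. \tag{5}$$
Part (1), which is essentially [1, Lemma 3], follows at once. Indeed, $D_g(x,x_n)\le\langle x_n-x,\nabla g(x_n)-\nabla g(x)\rangle$ is bounded, and $D_g(y,x)>0$ for $y\neq x$.

For (2), constant sequences give $D_g(y,x)>0$ for $y\ne x$, and hence strict convexity. Suppose that the terms in (4) are at least $\delta>0$ along a subsequence. Put $y_t=x+t(y-x)$, and choose $t\in(0,1)$ so small that $D_g(y_t,x)<t\delta$. Then (5) gives $D_g(y_t,x_n)\le D_g(x,x_n)$ along this subsequence, contrary to inequality (2).

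For (3), take $y=x\pm h$ in (4), and use the Eberlein–Šmulian and Banach–Steinhaus theorems. ∎

Define the midpoint gap of $g$ by
$$\Theta(x,y)=\frac{g(x)+g(y)}2-g\Big(\frac{x+y}2\Big).$$
By convexity, $0\le\Theta(x,y)\le D_g(y,x)/2$. A convex set need not have interior points, so (4) gives only one-sided information. It is still enough for the following lemma.

**Lemma 5.** *Let $g$ be a Bregman–Opial function on a convex set $C$, with $\nabla g$ bounded on $C$. If $a_n\rightharpoonup a$ and $b_n\rightharpoonup b$ in $C$, then $\liminf\Theta(a_n,b_n)\ge\Theta(a,b)$.*

*Proof.* We may assume that $\Theta(a_n,b_n)$ converges. Put $h=b-a$. On the tetrahedron $\Omega=\{(s,p,q):0\le q\le s\le1-p\le1\}$ define
$$z_n(s,p,q)=(1-s-p)a+(s-q)b+pa_n+qb_n\in C.$$
The functions $g\circ z_n$ are convex and have a common Lipschitz constant. After passing to a subsequence, they converge uniformly to a continuous convex function $G$ on $\Omega$.

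We have $z_n(s,p,q)\rightharpoonup a+sh$. For $0<s<1$, applying (4) with $y=a$ and with $y=b$ gives
$$\frac{\partial}{\partial s}\,g(z_n(s,p,q))=\langle h,\nabla g(z_n(s,p,q))\rangle\longrightarrow\langle h,\nabla g(a+sh)\rangle.$$
Integrating in $s$ and using bounded convergence, we obtain
$$G(s,p,q)=g(a+sh)+\tau(p,q)$$
for a continuous function $\tau$ on the triangle $p,q\ge0$, $p+q\le1$.

If $p+q<1$, choose $s$ with $q<s<1-p$. The same $s$ is admissible at all nearby points of the triangle, so $\tau$ is convex near $(p,q)$. Thus $\tau$ is convex where $p+q<1$, and by continuity it is convex on the whole triangle. Finally,
$$\begin{aligned}\lim_n\Theta(a_n,b_n)&=\tfrac12G(0,1,0)+\tfrac12G(1,0,1)-G(\tfrac12,\tfrac12,\tfrac12)\\&=\Theta(a,b)+\tfrac12\tau(1,0)+\tfrac12\tau(0,1)-\tau(\tfrac12,\tfrac12)\ \ge\ \Theta(a,b).\qquad∎\end{aligned}$$

On the whole space much more is true. Apart from countable clusters, the coordinates do not interact at all.

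**Proposition 6.** *Let $(e_\gamma)_{\gamma\in\Gamma}$ be as in Lemma 2(2), and let $V$ be its linear span. Let $g$ be normalized, with $\nabla g$ weakly sequentially continuous on $E$. Then $\Gamma$ has a partition into countable sets $\Gamma_i$, $i\in I$, with the following property. If $\pi_i$ is the coordinate projection of $V$ onto $V_i=\operatorname{span}\{e_\gamma:\gamma\in\Gamma_i\}$, then for all $x\in V$,*
$$\nabla g(x)=\sum_i\nabla g(\pi_ix),\qquad g(x)=\sum_ig(\pi_ix),\qquad D_g(0,x)=\sum_iD_g(0,\pi_ix). \tag{6}$$

*Proof.* Put $\varphi_\gamma(x)=\langle e_\gamma,\nabla g(x)\rangle$. Call distinct indices $\gamma,\beta$ *adjacent* if
$$g(x+se_\gamma+te_\beta)-g(x+se_\gamma)-g(x+te_\beta)+g(x)\ne0$$
for some $x\in V$ and $s,t\in\mathbb R$. This relation is symmetric. Differentiation in $s$ and the mean value theorem show that it holds if and only if $\varphi_\gamma(x+te_\beta)\ne\varphi_\gamma(x)$ for some $x\in V$ and some $t$.

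We claim that each $\gamma$ has only countably many neighbors. Otherwise there are an integer $N$, distinct indices $\beta_n$, numbers $|t_n|\le N$, and vectors $x_n=\sum_{j=1}^Na_{n,j}e_{\alpha_{n,j}}$ with $|a_{n,j}|\le N$, such that
$$|\varphi_\gamma(x_n+t_ne_{\beta_n})-\varphi_\gamma(x_n)|\ge1/N.$$
Pass to a subsequence along which, for every $j$, the numbers $a_{n,j}$ converge and the indices $\alpha_{n,j}$ are either constant or distinct. Then $x_n$ and $x_n+t_ne_{\beta_n}$ converge weakly to the same point. This contradicts the weak sequential continuity of $\varphi_\gamma$.

The connected components $\Gamma_i$ of the adjacency graph are therefore countable. Let $\gamma\in\Gamma_i$ and $x\in V$. Removing the coordinates of $x$ outside $\Gamma_i$ one at a time gives $\varphi_\gamma(x)=\varphi_\gamma(\pi_ix)$. In particular, $\nabla g(\pi_jx)$ vanishes on $V_i$ for $j\ne i$. So the two sides of the first identity in (6) agree on every $e_\gamma$, and hence they are equal. It follows that
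$$\langle x,\nabla g(tx)\rangle=\sum_i\langle\pi_ix,\nabla g(t\pi_ix)\rangle.$$
Integration over $t\in[0,1]$ gives the second identity. The case $t=1$ then gives the third. ∎

**Corollary 7.** *If a WCG space $E$ carries a locally bounded, strongly coercive, normalized Bregman–Opial function $g$, then $E$ has an unconditional decomposition into separable subspaces, and $g$ is the sum of its restrictions to them.*

*Proof.* By Lemma 4, Proposition 6 applies. For $J\subset I$ and $x\in V$, (6) gives $g(\sum_{i\in J}\pi_ix)\le g(x)$. Local boundedness and coercivity now show that the projections $\sum_{i\in J}\pi_i$ are uniformly bounded. They extend to $E$, and the second identity in (6) extends by continuity. ∎

## 3. Existence Theorems for Bregman–Opial Functions

We begin with the whole space.

**Theorem 8.** *Let $E$ be a WCG Banach space. The following assertions are equivalent:*

1. *$E$ carries a locally bounded Bregman–Opial function;*
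2. *there is an injective operator $\Lambda:E\to c_0(\Gamma)$, for some set $\Gamma$, such that*
$$\sup_{x\in B_E}\#\{\gamma:|\Lambda x(\gamma)|>\varepsilon\}<\infty\qquad\text{for every }\varepsilon>0; \tag{7}$$
3. *there is an injective super weakly compact operator from $E$ into some Banach space.*

*If $E$ is reflexive, "locally bounded" may be omitted from (1). The implications (3)$\Leftrightarrow$(2)$\Rightarrow$(1) hold in every Banach space.*

*Proof.* The assertion about reflexive spaces is contained in Lemma 4(3).

(1)$\Rightarrow$(2). Normalize $g$ and apply Proposition 6. For each $i$, enumerate the rational linear combinations of $\{e_\gamma:\gamma\in\Gamma_i\}$ as $y_{i,m}$, $m\in\mathbb N$. Put
$$\Lambda x(i,m)=\frac{\langle x,\nabla g(y_{i,m})\rangle}{m\,\big(1+\|\nabla g(y_{i,m})\|+D_g(0,y_{i,m})\big)}.$$
Fix $m$ and a finite set $J\subset I$, and let $y=\sum_{i\in J}y_{i,m}$. By (6), the inequality $D_g(u,y)\ge0$ reads
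$$\sum_{i\in J}\big[\langle u,\nabla g(y_{i,m})\rangle-D_g(0,y_{i,m})\big]\le g(u),\qquad u\in E. \tag{8}$$
Let $x\in B_E$. If $\Lambda x(i,m)>\varepsilon$ for all $i\in J$, then for $u=x/\varepsilon$ each bracket in (8) exceeds $1$. Hence $\#J\le g(x/\varepsilon)$. The same argument applies to $-x$. Since $|\Lambda x(i,m)|\le1/m$, only the indices $m<1/\varepsilon$ matter. The cardinality in (7) is therefore at most
$$\frac2\varepsilon\,\sup\{g(u):\|u\|\le1/\varepsilon\}<\infty.$$
In particular, $\Lambda$ maps $E$ into $c_0(I\times\mathbb N)$.

Suppose that $\Lambda x=0$. By (6), $\langle x,\nabla g(y)\rangle=0$ for every rational combination $y$ of the $e_\gamma$. By continuity this holds for every $y\in E$. Taking $y=x$ and using strict convexity, we get $x=0$.

(2)$\Rightarrow$(1). We may assume that $\|\Lambda\|\le1$. Let $N(\varepsilon)$ be $1$ plus the supremum in (7). Put
$$c_k=\frac{2^{-k}}{N(k^{-2})},\qquad M(t)=\sum_{k\ge1}c_k\big((|t|-1/k)^+\big)^2,\qquad g(x)=\sum_{\gamma\in\Gamma}M(\Lambda x(\gamma)).$$
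The function $M$ is of class $C^1$, and $M'$ is strictly increasing. For $\|x\|\le R$,
$$\sum_\gamma|M'(\Lambda x(\gamma))|\le L_R:=2R\sum_kc_kN\Big(\frac1{kR}\Big)<\infty,$$
because $N(1/(kR))\le N(k^{-2})$ when $k\ge R$. Hence $0\le g(x)\le RL_R$. Since $\Lambda$ is injective, $g$ is strictly convex.

For fixed $h$ we have $\Lambda h\in c_0(\Gamma)$. The series $\sum_\gamma M'(\Lambda x(\gamma))\Lambda h(\gamma)$ therefore converges uniformly for $\|x\|\le R$. So $g$ is Gâteaux differentiable, this series equals $\langle h,\nabla g(x)\rangle$, and $\nabla g$ is weakly sequentially continuous. Lemma 4(1) gives (1).

(2)$\Rightarrow$(3). By (7), for each $\varepsilon>0$ there is an $R$ such that $\Lambda(B_E)\subset\varepsilon B_{c_0(\Gamma)}+RB_{\ell_2(\Gamma)}$. This inclusion passes to ultrapowers, and an ultrapower of $\ell_2(\Gamma)$ is a Hilbert space. Thus the image of the unit ball under an ultrapower of $\Lambda$ lies, for every $\varepsilon$, within $\varepsilon$ of a weakly compact set. By Grothendieck's lemma it is relatively weakly compact.

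(3)$\Rightarrow$(2). Let $S:E\to F$ be injective and super weakly compact. The set $K=S^*(B_{F^*})$ is absolutely convex and weakly compact, and it separates the points of $E$.

For each $\varepsilon>0$ there is an integer $N=N(\varepsilon)\ge1$ for which no $\xi_1,\dots,\xi_N\in K$ and $z_1,\dots,z_N\in B_{E^{**}}$ satisfy
$$z_k(\xi_j)>\varepsilon\quad(j\le k),\qquad z_k(\xi_j)=0\quad(j>k). \tag{9}$$
Indeed, by Helly's theorem the $z_k$ in (9) can be replaced by points of $2B_E$. Arbitrarily long arrays would therefore give bounded sequences $(\tilde x_k)$ in an ultrapower $E_{\mathcal U}$ and $(\tilde y_j)$ in $(F_{\mathcal U})^*$ such that $\langle S_{\mathcal U}\tilde x_k,\tilde y_j\rangle$ is at least $\varepsilon$ for $j\le k$ and is $0$ for $j>k$. A weak cluster point $w$ of $(S_{\mathcal U}\tilde x_k)$ would satisfy $\langle w,\tilde y_j\rangle\ge\varepsilon$ for all $j$. This is impossible, since $\tilde y_j\to0$ pointwise on the closed span of the vectors $S_{\mathcal U}\tilde x_k$.

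*Claim.* Every absolutely convex weakly compact set $H\subset K$ has subsets $H_n$, $n\ge1$, whose union has the same closed span $Z$ as $H$, such that
$$\#\{\xi\in H_n:|\langle x,\xi\rangle|>\varepsilon\}\le N(\varepsilon)^n\qquad(x\in B_E,\ \varepsilon>0).$$

We use induction on the density of $Z$. If $Z$ is separable, let $H_n$ consist of the $n$th term of a dense sequence in $H$.

Otherwise take projections $P_\alpha$ on $Z$ as in Lemma 2(3), and put $Z_\alpha=(P_{\alpha+1}-P_\alpha)Z$. The set $H^\alpha=H\cap Z_\alpha$ contains $\frac12(P_{\alpha+1}-P_\alpha)H$, so its closed span is $Z_\alpha$. The induction hypothesis gives sets $H_n^\alpha\subset H^\alpha$. Put $H_1=\emptyset$ and $H_{n+1}=\bigcup_\alpha H_n^\alpha$.

It remains to check that, for $x\in B_E$, fewer than $N=N(\varepsilon)$ of the sets $H^\alpha$ contain a point $\xi$ with $|\langle x,\xi\rangle|>\varepsilon$. If not, there are $\alpha_1<\dots<\alpha_N$ and $\xi_j\in H^{\alpha_j}$ with $\langle x,\xi_j\rangle>\varepsilon$. Hahn–Banach extensions $z_k$ of the functionals $\xi\mapsto\langle x,P_{\alpha_k+1}\xi\rangle$ then satisfy (9), a contradiction. This proves the claim.

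Apply the claim to $H=K$, and define $\Lambda x(n,\xi)=\langle x,\xi\rangle/n$ for $\xi\in H_n$. Only the indices $n<\|S\|/\varepsilon$ contribute to (7), so (7) holds. The operator $\Lambda$ is injective because $K$ separates points. ∎

An iteration is often confined to a bounded convex set, and then (2) is needed only on that set.

**Theorem 9.** *Let $C$ be a nonempty weakly compact convex subset of a WCG space $E$. The following assertions are equivalent:*

1. *there is a Bregman–Opial function on $C$ whose gradient is bounded on $C$;*
2. *$C$ is uniform Eberlein;*
3. *there is a locally bounded, strictly convex, Gâteaux differentiable $g:E\to\mathbb R$ whose gradient is weakly sequentially continuous on $C$.*

*If $E$ is reflexive, the function in (3) can be taken to be a strongly coercive Bregman function. The implication (1)$\Rightarrow$(2) holds in every Banach space.*

*Proof.* The implication (3)$\Rightarrow$(1) follows from Lemma 4(1).

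(1)$\Rightarrow$(2). Let $g$ be as in (1). It is Lipschitz, and hence bounded, on $C$. Fix a point of $C$, and let $Y$ be the space of weakly continuous affine functions on $C$ that vanish there, with the supremum norm. Define
$$\psi(\xi)=\sup_{x\in C}\big(\xi(x)-g(x)\big),\qquad\xi\in Y.$$

Fix $\eta\in Y$ and $\varepsilon>0$. By weak sequential compactness, Lemma 5 and strict convexity, there is $\delta>0$ such that $\Theta(x,y)\ge\delta$ whenever $x,y\in C$ and $|\eta(x)-\eta(y)|\ge\varepsilon$. Hence, for all $\xi\in Y$ and all $s>0$ with $s\|\eta\|\le\delta$,
$$\psi(\xi+s\eta)+\psi(\xi-s\eta)-2\psi(\xi)\le\sup_{x,y\in C}\big[s(\eta(x)-\eta(y))-2\Theta(x,y)\big]\le s\varepsilon. \tag{10}$$

Let $f(\xi)=\psi(\xi)+\psi(-\xi)-2\psi(0)$. This function is even, convex, nonnegative and $2$-Lipschitz. It vanishes at $0$, and $f(\xi)\ge\|\xi\|-c$ for some constant $c$. By (10), the convex function $\Phi=1+f^2$ satisfies
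$$\Phi(\xi+s\eta)+\Phi(\xi-s\eta)-2\Phi(\xi)=o(s)$$
for each $\eta$, uniformly for $\xi$ in bounded sets.

The formula $|\xi|=\inf_{t>0}t\,\Phi(\xi/t)$ defines an equivalent norm on $Y$. Since $\Phi$ grows quadratically, for $|\xi|=1$ the infimum is attained at some $t$ in a compact subinterval of $(0,\infty)$ that does not depend on $\xi$. With this $t$,
$$|\xi+s\eta|+|\xi-s\eta|-2\le t\Big[\Phi\Big(\frac{\xi+s\eta}t\Big)+\Phi\Big(\frac{\xi-s\eta}t\Big)-2\Phi\Big(\frac\xi t\Big)\Big]=o(s)$$
uniformly in $\xi$. By Lemma 3(2), $B_{Y^*}$ is uniform Eberlein. Evaluation embeds $C$ homeomorphically in this ball, and (2) follows.

(2)$\Rightarrow$(3). We use the following elementary fact twice. If a continuous convex function is majorized by a Gâteaux differentiable function, with equality at $x$, then it is Gâteaux differentiable at $x$ with the same gradient.

Let $\Lambda:E\to c_0(\Gamma)$ be injective with $\|\Lambda\|\le1$. For each $k\in\mathbb N$, Lemma 3(1) applied to $\Lambda(C)$ and $\varepsilon=1/k$ gives a countable partition $\mathcal P_k$ of $\Gamma$. For $\Delta\in\mathcal P_k$, the function
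$$\lambda_{k,\Delta}(x)=2\sum_{\gamma\in\Delta}(|\Lambda x(\gamma)|-1/k)^+$$
is finite on $E$ and bounded on $C$. Consider the countably many triples $(k,\Delta,L)$ with $\Delta\in\mathcal P_k$, $L\in\mathbb N$ and $L\ge\sup_C\lambda_{k,\Delta}$. For the $j$th triple, put $L_j=L$ and
$$g_j(x)=\min_{\tau\ge0}\Big[L\tau+\sum_{\gamma\in\Delta}\big((|\Lambda x(\gamma)|-1/k-\tau)^+\big)^2\Big].$$

The bracket is jointly convex in $(x,\tau)$, and it is locally a finite sum of $C^1$ functions. Hence $g_j$ is convex. Replacing $\tau$ by $\tau+\|h\|$ shows that $g_j(x+h)\le g_j(x)+L\|h\|$, so $g_j$ is $L$-Lipschitz. By the fact above, $g_j$ is Gâteaux differentiable. Also $g_j\ge0=g_j(0)$.

The minimum is attained at $\tau=0$ whenever $\lambda_{k,\Delta}(x)\le L$. In particular, for $x\in C$,
$$\langle h,\nabla g_j(x)\rangle=2\sum_{\gamma\in\Delta}\operatorname{sgn}(\Lambda x(\gamma))\,(|\Lambda x(\gamma)|-1/k)^+\,\Lambda h(\gamma).$$
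The coefficients of $\Lambda h(\gamma)$ depend weakly continuously on $x$ and have $\ell_1$-norm at most $L$. Since $\Lambda h\in c_0(\Gamma)$, the gradient $\nabla g_j$ is weakly sequentially continuous on $C$.

It follows that $g=\sum_j2^{-j}L_j^{-1}g_j$ is convex, Lipschitz and Gâteaux differentiable, and that $\nabla g$ is weakly sequentially continuous on $C$.

To prove strict convexity, let $x\ne y$ in $E$. Choose $\gamma$ with $\Lambda x(\gamma)\ne\Lambda y(\gamma)$, and choose $k$ such that one of these two numbers exceeds $1/k$ in modulus. Let $\Delta\in\mathcal P_k$ contain $\gamma$. Take $L$ so large that $\tau=0$ is optimal at $x$, $y$ and $(x+y)/2$. The corresponding $g_j$ satisfies the midpoint inequality strictly, because its $\gamma$th summand does. Hence so does $g$.

Finally, let $E$ be reflexive. Add to $g$ the function $\operatorname{dist}(\cdot,C)^2$, computed in an equivalent Gâteaux smooth norm. Nearest points exist, so this function is Gâteaux differentiable by the fact above. It vanishes on $C$ together with its gradient. The new $g$ therefore satisfies (3) and is strongly coercive.

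For $\|u\|\le1$ we have $D_g(x,y)\ge g(x)-g(x+u)+\langle u,\nabla g(y)\rangle$. So $\nabla g$ is bounded on each set $\{y:D_g(x,y)\le r\}$. Since $g(y)\le g(0)+\|y\|\,\|\nabla g(y)\|$, strong coercivity shows that these sets are bounded. Thus $g$ is a Bregman function. ∎

The next corollary shows that all three possible behaviors occur among reflexive spaces.

**Corollary 10.**

1. *Every superreflexive space carries a Bregman–Opial function.*
2. *The reflexive Opial space $X$ of Example 1 carries no Bregman–Opial function, although there is one on each of its nonempty bounded closed convex subsets.*
3. *There is a reflexive space in which no convex set with nonempty interior carries a Bregman–Opial function.*

*Proof.* For (1), apply Theorem 8 to the identity operator.

(2) Given $\varepsilon>0$, choose $K$ with $2^{-K}\le\varepsilon/2$, and partition $\Gamma$ according to the values $\sigma(1),\dots,\sigma(K)$. By (3) in Example 1, a point of $B_X$ has at most $\sum_{k\le K}(2/\varepsilon)^{\sigma(k)}$ coordinates of modulus greater than $\varepsilon$ in the member of the partition containing $\sigma$. So $B_X$ is uniform Eberlein by Lemma 3(1). Theorem 9 now applies to every nonempty bounded closed convex set.

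Suppose that $g$ is a normalized Bregman–Opial function on $X$. By Lemma 4, $g$ is locally bounded, and $g(e_\sigma)>0$ for each unit vector $e_\sigma=1_{\{\sigma\}}$. These vectors are bounded and $X$ is reflexive, so they have the properties in Lemma 2(2). Proposition 6 therefore gives countable blocks $\Gamma_i$.

Enumerating each block, we can write $\Gamma=\bigcup_k\Delta_k$, where each $\Delta_k$ meets every block at most once and $g(e_\sigma)\ge c_k>0$ on $\Delta_k$. By (6), $g(1_F)\ge c_k\,\#F$ for every finite $F\subset\Delta_k$. By Example 1, for some $k$ there are arbitrarily large such sets with $\|1_F\|\le2^{k+1}$. This contradicts local boundedness.

(3) Benyamini and Starbird [7] constructed a weakly compact set that is not uniform Eberlein. By [15], it embeds in the unit ball of a reflexive space. No closed ball of that space is uniform Eberlein. A convex set with nonempty interior contains a closed ball on which $\nabla g$ is bounded, so Theorem 9 gives the assertion. ∎

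For spaces of continuous functions we need neither the WCG hypothesis nor local boundedness.

**Theorem 11.** *Let $K$ be a nonempty compact Hausdorff space. Then $C(K)$ carries a Bregman–Opial function if and only if some Radon probability measure on $K$ is positive on every nonempty open set.*

*Proof.* If $\mu$ is such a measure, then $g(x)=\int x^2\,d\mu$ is a Bregman–Opial function by Lemma 4(1).

Conversely, let $g$ be a normalized Bregman–Opial function. If $u_n\rightharpoonup0$, then Lemma 4(3) and bounded convergence give, for every $w$,
$$g(w+u_n)-g(u_n)=\int_0^1\langle w,\nabla g(tw+u_n)\rangle\,dt\longrightarrow g(w). \tag{11}$$

Let $(u_n)$ be a bounded sequence of functions with pairwise disjoint supports. It is weakly null, and we claim that $g(u_n)\to0$. Otherwise we may assume that $g(u_n)\ge\varepsilon>0$ for all $n$. For each $N$, repeated use of (11) gives indices $N<n_1<\dots<n_N$ such that $w_N=u_{n_1}+\dots+u_{n_N}$ satisfies $g(w_N)\ge N\varepsilon/2$. The sequence $(w_N)$ is bounded and pointwise null, hence weakly null. So $g(w_N)\le\langle w_N,\nabla g(w_N)\rangle$ is bounded, a contradiction.

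Choose $\delta>0$ such that $g(x)\le1$ for $\|x\|\le2\delta$, and put $H=\{\nabla g(x):\|x\|\le\delta\}$. For $\|x\|\le\delta$ we have $D_g(0,x)\le g(2x)\le1$. Consequently
$$\langle u,\xi\rangle\le g(u)+1\qquad(u\in C(K),\ \xi\in H).$$
Thus $H$ is bounded. Taking $u=\pm Ru_n$, and letting first $n$ and then $R$ tend to infinity, we obtain $\sup_{\xi\in H}|\langle u_n,\xi\rangle|\to0$ for every sequence $(u_n)$ as above.

By Grothendieck's criterion, $H$ is relatively weakly compact. By the Bartle–Dunford–Schwartz theorem, there is a Radon probability measure $\mu$ with $\xi\ll\mu$ for all $\xi\in H$; see [16] for both results. Suppose that a nonempty open set is $\mu$-null. Take $h\ne0$ supported in it, with $\|h\|\le\delta$. Then $\langle h,\nabla g(h)\rangle=0$, contrary to strict convexity. ∎

For instance, $\ell_\infty$ carries a Bregman–Opial function. The space $\ell_\infty/c_0$ does not, and neither does $c_0(\Gamma)$ for uncountable $\Gamma$.

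## 4. Applications (Zeros of Maximal Monotone Operators with Bounded Domain)

The functions of Theorem 9 can be used in the Mann type scheme (49) of [1]. No uniform convexity or uniform smoothness is required, but $g$ is chosen to suit the set $C$. By Theorems 8 and 9, the hypothesis on $C$ below is automatic when the reflexive space $E$ is separable or superreflexive.

We write $g^*$ for the conjugate of $g$ and $\operatorname{proj}^g_C$ for the Bregman projection onto $C$. The resolvent of $A$ is $\operatorname{Res}^g_{rA}=(\nabla g+rA)^{-1}\nabla g$.

**Theorem 12.** *Let $C$ be a nonempty, bounded, closed and convex subset of a reflexive space $E$, and suppose that $C$ is uniform Eberlein. Then there is a locally bounded, strongly coercive Bregman function $g:E\to\mathbb R$ with the following property. Let $A$ be maximal monotone with $\operatorname{dom}A\subset C$, let $r>0$, and let $\gamma_n\in[0,1]$ satisfy $\limsup\gamma_n<1$. Then, for every $x_1\in C$, the sequence*
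$$x_{n+1}=\operatorname{proj}^g_C\Big(\nabla g^*\big[\gamma_n\nabla g(x_n)+(1-\gamma_n)\nabla g(\operatorname{Res}^g_{rA}x_n)\big]\Big)$$
*converges weakly to a zero of $A$.*

*Proof.* Take $g$ from Theorem 9(3), strongly coercive. The operators $A$ and $\nabla g+rA$ are maximal monotone with bounded domain, so they are surjective [17]. Thus $A$ has a zero, and the resolvent is defined everywhere. It is single-valued by strict convexity.

Put $y_n=\operatorname{Res}^g_{rA}x_n\in C$ and $w_n=\nabla g(x_n)-\nabla g(y_n)\in rAy_n$. For any zero $z$ of $A$, monotonicity gives
$$0\le\langle y_n-z,w_n\rangle=D_g(z,x_n)-D_g(z,y_n)-D_g(y_n,x_n).$$
The function $D_g(z,\nabla g^*(\cdot))$ is convex, and the projection does not increase $D_g(z,\cdot)$; see [1, Section 2]. Therefore
$$D_g(z,x_{n+1})\le D_g(z,x_n)-(1-\gamma_n)\big[\langle y_n-z,w_n\rangle+D_g(y_n,x_n)\big].$$
Hence $D_g(z,x_n)$ converges, and both terms in the bracket tend to $0$.

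Let $p$ be a weak cluster point of $(x_n)$, and take a subsequence along which $x_n\rightharpoonup p$ and $y_n\rightharpoonup p'$. Since $\Theta(x_n,y_n)\le D_g(y_n,x_n)/2\to0$, Lemma 5 gives $p'=p$. By weak sequential continuity of $\nabla g$ on $C$, we get $w_n\rightharpoonup0$ along this subsequence. For $y^*\in Ay$ it follows that
$$r\langle y_n-y,y^*\rangle\le\langle y_n-z,w_n\rangle+\langle z-y,w_n\rangle\longrightarrow0.$$
So $\langle y-p,y^*\rangle\ge0$ on the graph of $A$, and maximality gives $0\in Ap$.

If $q\ne p$ were another weak cluster point, then $q$ would also be a zero of $A$. Inequality (2), applied along the two subsequences, would give
$$\lim_nD_g(p,x_n)<\lim_nD_g(q,x_n)<\lim_nD_g(p,x_n),$$
which is impossible. Hence $x_n\rightharpoonup p$. ∎

## References

[1] C.-T. Pang, E. Naraghirad, and C.-F. Wen, "Weak convergence theorems for Bregman relatively nonexpansive mappings in Banach spaces," *J. Appl. Math.*, 2014.

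[2] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

[3] D. van Dulst, "Equivalent norms and the fixed point property for nonexpansive mappings," *J. London Math. Soc.* (2) 25 (1982), 139–144.

[4] Y.-Y. Huang, J.-C. Jeng, T.-Y. Kuo, and C.-C. Hong, "Fixed point and weak convergence theorems for point-dependent λ-hybrid mappings in Banach spaces," *Fixed Point Theory Appl.* 2011, article 105.

[5] D. Reem, S. Reich, and A. De Pierro, "Re-examination of Bregman functions and new properties of their divergences," *Optimization* 68 (2019), 279–348.

[6] S. Heinrich, "Finite representability and super-ideals of operators," *Dissertationes Math.* 172 (1980).

[7] Y. Benyamini and T. Starbird, "Embedding weakly compact sets into Hilbert space," *Israel J. Math.* 23 (1976), 137–141.

[8] M. Fabian, G. Godefroy, P. Hájek, and V. Zizler, "Hilbert-generated spaces," *J. Funct. Anal.* 200 (2003), 301–323.

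[9] M. Raja, "Super WCG Banach spaces," *J. Math. Anal. Appl.* 439 (2016), 183–196.

[10] D. N. Kutzarova and S. L. Troyanski, "Reflexive Banach spaces without equivalent norms which are uniformly convex or uniformly differentiable in every direction," *Studia Math.* 72 (1982), 91–95.

[11] D. Amir and J. Lindenstrauss, "The structure of weakly compact sets in Banach spaces," *Ann. of Math.* 88 (1968), 35–46.

[12] M. Fabian, P. Habala, P. Hájek, V. Montesinos, and V. Zizler, *Banach Space Theory*, Springer, 2011.

[13] S. Argyros and V. Farmaki, "On the structure of weakly compact subsets of Hilbert spaces and applications to the geometry of Banach spaces," *Trans. Amer. Math. Soc.* 289 (1985), 409–427.

[14] M. Fabian, G. Godefroy, and V. Zizler, "The structure of uniformly Gâteaux smooth Banach spaces," *Israel J. Math.* 124 (2001), 243–252.

[15] W. J. Davis, T. Figiel, W. B. Johnson, and A. Pełczyński, "Factoring weakly compact operators," *J. Funct. Anal.* 17 (1974), 311–327.

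[16] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, American Mathematical Society, 1977.

[17] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Trans. Amer. Math. Soc.* 149 (1970), 75–88.
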